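# A Minimax Law for Symbolwise Pre-Decoder Processing over Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, to first order in the alphabet size, how much of the Shannon capacity one fixed additive decoding metric can guarantee when a symbolwise pre-processing function adapts it to the channel. Consider discrete memoryless channels with $K$ inputs, $K$ outputs and capacity at least $c$, where $1\le c\le\ln K$ nats. We show that the best metric guarantees the rate $(1+o(1))r$ as $K\to\infty$, where $r\le\ln K$ solves $r(1+\ln(\ln K/r))=c$. The Hamming metric attains this rate with random coding. No other metric, codebook or symbolwise pre-processing, even stochastic and time-varying, guarantees more. The minimax gap to capacity is therefore $(1/e+o(1))\ln K$, and the guaranteed fraction of capacity on channels of capacity at least one nat is $(1+o(1))/\ln\ln K$. We extend the law to output alphabets of size up to $\exp(K^{o(1)})$. The converse rests on a new single-letter upper bound on the mismatch capacity. This bound never exceeds the genie-receiver bound, and on some channels it tends to zero while the latter is $(1-o(1))\ln K$.

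## I. Introduction

A decoder is often built before the channel is known. Its metric is then mismatched, and the highest reliable rate can be far below the Shannon capacity. Solel and Somekh-Baruch [1] proposed to place a configurable symbolwise function in front of such a decoder. Using [4], they observed that this removes the mismatch entirely for binary inputs and outputs: one non-degenerate metric achieves the capacity of every channel. For general alphabets they gave lower and upper bounds for each channel-metric pair.

In this paper we ask how far the binary phenomenon extends. The metric may be designed freely, but only once. The channel is then revealed, and the codebook and the pre-processing function are optimized for it. We find the rate that can be guaranteed in this way, with its sharp leading constant for large alphabets.

The difficulty lies in the converse, which must cover all metrics and all codes. The LM rate of constant-composition random coding [2], [3] is not tight in general [4], [6]; see [5], [10] for surveys. Single-letter upper bounds appear in [7]–[9], and the bound in [1] is adapted from [8]. The tightest one known to us is the genie-receiver bound of [9]. We strengthen it by a rearrangement step, which allows the genie to remove the noise values most favorable to the decoder against all competing symbols at once.

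Two other lines of work are related. Abbe and Zheng [13] study decoders built from finitely many additive metrics when the receiver does not know the channel. The works [11], [12] bound the worst-case information lost by quantizing the channel output. Our achievability proof, like that of Bhatt, Nazer, Ordentlich and Polyanskiy [11], integrates a tail bound, and our hard channel, like theirs, spreads its information over many scales. Quantization bounds cannot give our converse, however. Here the pre-processor maps the output alphabet to itself, so it need not lose any information.

## II. General Problem Formulation

Let $W$ be a discrete memoryless channel (DMC) from $\mathcal X$ to $\mathcal Y$ with Shannon capacity $C(W)$. Rates are in nats. Throughout,
$$|\mathcal X|=K,\qquad |\mathcal Y|=L\ge K,\qquad k=\ln K,\qquad \lambda=\ln\ln L .$$
Note that $\lambda\ge\ln k$.

A metric is a function $q:\mathcal X\times\mathcal Y\to\mathbb R$, and its *columns* are the vectors $q(\cdot,z)$. We call $q$ the *Hamming metric* if its columns are the $K$ unit vectors, each occurring at least once.

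One of $M$ equiprobable codewords $\boldsymbol x_\mu\in\mathcal X^n$ is sent. A possibly stochastic function $f$ from $\mathcal Y$ to $\mathcal Y$ is applied independently to each output, giving $Z_i=f(Y_i)$. The decoder maximizes $\sum_i q(x_{\mu,i},Z_i)$ over $\mu$, and ties count as errors.

**Definition 1.** As in [1], $C_q^{pre}(W)$ is the supremum of the rates at which the average error probability can be made to vanish by a choice of codebooks and of $f$. We write $C_q^{tv}(W)$ for this supremum when a different function $f_i$ may be used at each time $i$, and $C_q(W)$ when $f$ is the identity. The functions may depend on $W$, $q$, $n$ and the codebook.

Let $R^{pre}_{LM,q}(W)$ be the LM rate of the channel from $X$ to $Z$, maximized over $f$ and the input distribution. By [1, Theorem 2],
$$R^{pre}_{LM,q}(W)\le C_q^{pre}(W)\le C_q^{tv}(W). \tag{1}$$
The only other fact we need about the LM rate is that it is at least the generalized mutual information [5, Ch. 2]. That is, for every input distribution $P$, every $f$ and every $s\ge0$,
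$$R^{pre}_{LM,q}(W)\ge \mathbb E\ln\frac{e^{sq(X,Z)}}{\sum_x P(x)e^{sq(x,Z)}},\qquad X\sim P. \tag{2}$$

## III. The Relationship between $C_q^{pre}(W)$ and $C(W)$ for the Best Metric

### A. Main Theorem

For $\lambda\le k$ define
$$\Phi(r)=r\left(1+\ln\frac{k}{\max\{r,\lambda\}}\right),\qquad 0<r\le k. \tag{3}$$
This is an increasing bijection of $(0,k]$. Denote its inverse by $r(c)$.

**Theorem 1.** *Consider a sequence of alphabet sizes with $K\to\infty$, $L\ge K$ and $\lambda=o(k)$. There are metrics $q^*$, depending only on $K$ and $L$, such that for every $\epsilon\in(0,1)$ the following hold for all sufficiently large $K$.*

*(a) Every channel $W$ with $C(W)\ge1$ satisfies*
$$R^{pre}_{LM,q^*}(W)\ge(1-\epsilon)\,r(C(W)).$$
*If $\lambda\le(\ln k)^2$, and in particular if $L$ is polynomial in $K$, then $q^*$ is the Hamming metric.*

*(b) For every metric $q$ and every $c\in[1,k]$ there is a channel $W$ with*
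$$C(W)\ge c\qquad\text{and}\qquad C_q^{tv}(W)\le(1+\epsilon)\,r(c).$$

By (1), the basic achievability bound of [1] is thus minimax optimal to first order. Superposition coding, multi-letter coding and stochastic pre-processing cannot improve the leading term of the guarantee.

**Corollary 1.** *Under the assumptions of Theorem 1,*
$$\inf_q\sup_W\,[C(W)-C_q^{pre}(W)]=\left(\tfrac1e+o(1)\right)\ln K, \tag{4}$$
$$\sup_q\inf_{W:\,C(W)\ge1}\frac{C_q^{pre}(W)}{C(W)}=\frac{1+o(1)}{\ln(\ln K/\ln\ln L)}. \tag{5}$$
*Moreover, for any sequence with $K\to\infty$ and $L\ge K$, the left side of (5) has a positive lower limit if and only if $L\ge\exp(K^{\delta})$ for some $\delta>0$ and all large $K$.*

Both statements are proved in Appendix D, using Sections IV–VI.

### B. Examples

*1) Equal alphabets.* For $L=K$, the fraction in (5) is $(1+o(1))/\ln\ln K$. Replacing $\max\{r,\lambda\}$ by $r$ in (3) changes $r(c)$ only by a factor $1+o(1)$ for $c\ge1$, by (14) and (15) below. This gives the formula in the abstract. The gap (4) is attained near capacity $(2/e)\ln K$, where asymptotically half of the capacity can be guaranteed.

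*2) Vectorwise pre-processing.* Let $L=K$ and let $q$ be the Hamming metric. A decode-and-process function in the sense of [1] can decode optimally and output the decoded codeword, which achieves $C(W)$. Hence, for this metric, (4) and (5) also give the worst-case price of processing one symbol at a time.

## IV. Achievable Rates

In this section $k\ge70$ and $R=R^{pre}_{LM,q}(W)$. Let $P$ achieve the capacity of $W$, let $(X,Y)\sim P\times W$, and put
$$\imath(x,y)=\ln\frac{W(y|x)}{P_Y(y)},\qquad p(t)=\Pr\{\imath(X,Y)>t\}.$$
Then $C(W)\le\int_0^\infty p(t)\,dt$. Since $\imath(x,y)\le-\ln P(x)$, we have $p(t)\le Ke^{-t}$. Splitting the integral at $k+\ln k$ gives
$$\int_k^\infty p(t)\,dt\le p(k)\ln k+\frac1k. \tag{6}$$

### A. Hard Decisions

The first lemma applies threshold decoding [14] to a single channel use.

**Lemma 1.** *If every unit vector is a column of $q$, then for $1\le t\le k$,*
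$$p(t)\,(t-\ln t-3)\le R, \tag{7}$$
$$\int_0^t p(u)\,du\le(1+t)\sqrt{2R}. \tag{8}$$

*Proof.* Draw $X_1,\dots,X_m$ independently from $P$, where $m=\lceil e^t/t\rceil<K$, and use their empirical distribution as the input distribution. If exactly one index $j$ satisfies $\imath(X_j,y)>t$, map $y$ to the unit column of $X_j$, and call this a decision. Otherwise map $y$ to the unit column of a symbol that was not drawn.

A decided symbol has empirical probability $1/m$. With $e^s=m+1$, the right side of (2) therefore equals
$$\Pr\{\text{correct decision}\}\ln(m+1)-\Pr\{\text{decision}\}\ln2 .$$
Average over the sample, assuming by symmetry that $X_1$ is sent. For each $y$,
$$P\{x:\imath(x,y)>t\}\le e^{-t}\Pr\{\imath(X,Y)>t\mid Y=y\},$$
and $(m-1)e^{-t}\le1/t$. So a correct decision has probability at least $(1-1/t)p(t)$, and a decision has probability at most $2p(t)$. Hence
$$R\ge p(t)\left[(1-1/t)(t-\ln t)-2\ln2\right],$$
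which implies (7).

For (8), let $\delta$ be the largest total variation distance between two rows of $W$. Use these two inputs equiprobably, with maximum likelihood hard decisions. Taking $s=2\delta$ in (2) gives $R\ge\delta^2-\ln\cosh\delta\ge\delta^2/2$. For $u\ge0$ we have $\min\{u,t\}\le(1+t)\frac{u}{1+u}\le(1+t)(1-e^{-u})$. Thus
$$\int_0^tp(u)\,du\le(1+t)\,\mathbb E\big(1-e^{-\imath(X,Y)}\big)^+ .$$
The last expectation is the total variation distance between $P_{XY}$ and $P\times P_Y$, which is at most $\delta$. ∎

### B. Soft Decisions

For $1\le\ell\le K$, let $\mathcal V_\ell$ be the set of vectors in $\{0,1,\dots,K\}^{\mathcal X}$ with at most $\ell$ nonzero entries. It contains the unit vectors, and $|\mathcal V_\ell|\le(1+K^2)^\ell\le K^{3\ell}$.

**Lemma 2.** *If every vector of $\mathcal V_\ell$ is a column of $q$, then*
$$C(W)\le R+\frac2k+\int_0^\infty p(t)\min\{1,e^t/\ell\}\,dt. \tag{9}$$

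*Proof.* Let $\hat P$ be the empirical distribution of $\ell$ independent draws $X_1,\dots,X_\ell$ from $P$. For $x$ in its support and $\hat PW(y)>0$, put $\rho(x,y)=W(y|x)/\hat PW(y)\le\ell$. Map $y$ to the column which equals $\lceil k\ln(1+k\rho(x,y))\rceil\le K$ on that support and zero elsewhere.

With $s=1/k$, the numerator in (2) is at least $k\rho$ and the denominator is at most $e^{1/k}(1+k)$. Hence $R\ge I(\hat P,W)-2/k$.

Now average over the sample, assume that $X_1$ is sent, and apply Jensen's inequality to $X_2,\dots,X_\ell$, as in channel resolvability [15]:
$$\mathbb E\,I(\hat P,W)=\mathbb E\ln\frac{W(Y|X_1)}{\frac1\ell\sum_jW(Y|X_j)}\ge C(W)-\mathbb E\ln\frac{e^{\imath(X_1,Y)}+\ell-1}{\ell}.$$
The function $t\mapsto\ln((e^t+\ell-1)/\ell)$ is nonpositive for $t\le0$. For $t\ge0$ its derivative is at most $\min\{1,e^t/\ell\}$. This gives (9). ∎

## V. An Upper Bound on the Mismatch Capacity

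In this section $V$ is any DMC from $\mathcal X$ to a finite set $\mathcal Z$, and $q:\mathcal X\times\mathcal Z\to\mathbb R$.

**Definition 2.** A *genie* for $V$ consists of a channel $P_{GZ|X}$ with $P_{Z|X}=V$ and $G$ finite-valued, together with numbers $\eta(g)\in[0,1]$. Its *cost* is
$$\max_{P_X}\Big\{I(X;G)+\sum_gP_G(g)\,\eta(g)\,H(X|G=g)\Big\}. \tag{10}$$

The cost is the capacity of the channel which outputs $G$ and, with probability $\eta(G)$, also outputs $X$.

Let $\mathcal X_g=\{x:P_{G|X}(g|x)>0\}$. For $x\in\mathcal X_g$ and $x'\in\mathcal X$, let $Q_{g,x,x'}:(0,1)\to\mathbb R$ be the nondecreasing quantile function of $q(x,Z)-q(x',Z)$ given $X=x$ and $G=g$. Define the threshold sets
$$\mathcal E(x,x',\theta)=\{z:q(x,z)-q(x',z)>\theta\}.$$

**Definition 3.** A genie is *admissible* if, for all $g$ and all distinct $x,x'\in\mathcal X_g$,
$$\int_0^{1-\eta(g)}\big[Q_{g,x,x'}(u)+Q_{g,x',x}(u)\big]\,du\le0. \tag{11}$$
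It is *strongly admissible* if, for all such $g,x,x'$ and all $\theta\in\mathbb R$, the set $\mathcal E=\mathcal E(x,x',\theta)$ satisfies
$$P_{Z|XG}(\mathcal E|x,g)-P_{Z|XG}(\mathcal E|x',g)\le\eta(g). \tag{12}$$

Denote by $\widehat C_q(V)$ the infimum of the costs of admissible genies.

**Theorem 2.** *(a) For every $V$ and $q$, $C_q(V)\le\widehat C_q(V)$.*

*(b) Suppose that each of $V_1,\dots,V_n$ has a strongly admissible genie of cost at most $\kappa$. Then on $V_1\times\dots\times V_n$, every codebook of size $M\ge2$ has average $q$-decoding error probability at least*
$$\frac12\left(1-\frac{n\kappa+\ln2}{\ln M}\right).$$

The proof is in Appendix A. As a function of the score differences at one time instant, the event of correct decoding is an orthant. Its probability can therefore only increase when these differences are made comonotone, by the classical Fréchet bound [16]. After this change, a single event of probability $\eta(g)$ contains the most favorable differences against every competitor, and the genie reveals the input on that event. The auxiliary receiver, and the final comparison of two codewords in both directions, follow [8], [9], the latter building on [4].

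For example, a constant $G$ in part (b) gives
$$C_q(V)\le\ln K\cdot\max_{x\ne x',\,\theta}\big[V(\mathcal E(x,x',\theta)|x)-V(\mathcal E(x,x',\theta)|x')\big].$$
The corresponding inequality for the Shannon capacity, with the total variation distance between rows, is known [17]. Under mismatch, only the threshold sets of the metric matter.

We next compare with the genie-receiver bound [9, Theorem 1 and Eqs. (12)–(13)]. It states that
$$C_q(V)\le\overline C_q(V)=\max_{P_X}\min I(X;G).$$
The minimum is over channels $P_{GZ|X}$ with $P_{Z|X}=V$, with $G$ in any fixed finite alphabet, such that
$$\mathbb E\,q(\widetilde X,Z)\ge\mathbb E\,q(X,Z)\quad\text{for every }P_{U|XG}. \tag{13}$$
Here $U$ is generated from $(X,G)$, and $\widetilde X$ is then generated from $(U,G)$ according to $P_{X|UG}$.

**Theorem 3.** *For every $V$ and $q$, $\widehat C_q(V)\le\overline C_q(V)$. Moreover, for all large $K$ there are a channel $V$ with $K$ inputs and a metric $q$ such that, for every choice of the auxiliary alphabet,*
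$$\widehat C_q(V)\le\frac1{\ln K},\qquad\overline C_q(V)\ge\ln K-3\ln\ln K-o(1).$$

See Appendix B for the proof.

## VI. A Hard Channel for a Given Metric

We construct a channel which reveals a hash of its input, of random length $T$ nats. Its capacity is about $\mathbb ET$. We show that a metric fixed before the hash functions achieves little more than $\max_t t\Pr\{T\ge t\}$. We then give $T$ a tail proportional to $1/t$, known in auction theory as the equal-revenue distribution [18].

The key lemma states that a pre-processing function can make a hash useful to the metric only on a small set of inputs.

**Lemma 3.** *Let $k\ge70$, $J=\lceil9k^2\ln L\rceil$ and $m\ge2$, and fix $q$. Let $h_1,\dots,h_J:\mathcal X\to[m]$ be independent uniformly random functions. For a stochastic function $f$ from $[J]\times[m]$ to $\mathcal Y$, let*
$$V_f(z|x)=\frac1J\sum_{j=1}^Jf(z|j,h_j(x)).$$
*With probability at least $1-1/L$, the following holds simultaneously for all $f$. There is a set $S\subseteq\mathcal X$ with $|S|\le6k^2m\ln L$ such that, for all distinct $x,x'\notin S$ and all $\theta$,*
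$$V_f(\mathcal E(x,x',\theta)|x)-V_f(\mathcal E(x,x',\theta)|x')\le1/k .$$

*Proof.* Call $(x,x')$ bad for $f$ if the inequality fails for some $\theta$. Put $b=\lceil3k^2m\ln L\rceil$. Suppose that some $f$ has $b$ disjoint bad pairs $(x_i,x_i')$, with threshold sets $\mathcal E_i$. Then
$$\sum_{i=1}^b\sum_{j=1}^J\big[f(\mathcal E_i|j,h_j(x_i))-f(\mathcal E_i|j,h_j(x_i'))\big]>\frac{bJ}{k}.$$
The left side is linear in $f$, so some deterministic $f$ also satisfies this inequality.

Fix a deterministic $f$, the pairs and the sets. Since the pairs are disjoint, the left side is a sum of $2bJ$ independent terms. Each has a range of length at most one, and the sum has mean zero. By Hoeffding's inequality, the event has probability at most $e^{-bJ/k^2}$.

There are $L^{Jm}$ deterministic functions. Each ordered pair has at most $L$ nonempty threshold sets, so there are at most $(K^2L)^b\le L^{3b}$ choices of pairs and sets. Both $L^{Jm}$ and $L^{3b}$ are at most $e^{bJ/(3k^2)}$. The union bound is therefore at most $e^{-bJ/(3k^2)}\le1/L$.

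Outside this event, for each $f$, let $S$ consist of the inputs in a maximal family of disjoint bad pairs. Then $|S|\le2(b-1)\le6k^2m\ln L$, and every bad pair meets $S$. ∎

**Theorem 4.** *Let $k\ge70$, $L\ge K$ and $0<r\le a\le k$. For every metric $q$ there is a channel $W$ from $\mathcal X$ to $\mathcal Y$ with*
$$C(W)\ge r\left(1+\ln\frac ka-\frac{5\lambda}{a}\right),\qquad C_q^{tv}(W)\le r\left(1+\frac{5\lambda}{a}\right).$$

To prove this, we let the genie reveal the inputs in the exceptional sets of Lemma 3 and apply Theorem 2(b). See Appendix C.

## VII. Conclusion

For equal input and output alphabets and capacity at least one nat, hard decisions with the Hamming metric give asymptotically the best worst-case guarantee of any fixed additive decoder with symbolwise pre-processing. A constant fraction of capacity can be guaranteed only with $\exp(K^{\Omega(1)})$ metric columns.

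These results are asymptotic, and their error terms decay slowly. The hard channel necessarily depends on the metric, and our construction of it is random. We have not determined the leading constant when $L=\exp(K^\delta)$ for a fixed $\delta\in(0,1)$.

## Appendix

### A. Proof of Theorem 2

We treat both parts together. In part (a), the same admissible genie, of cost $\kappa$, is used at every time. In part (b), we suppress the time index of the genie.

*Step 1: Rearrangement.* Condition on the message $\mu$, with codeword $(x_1,\dots,x_n)$, and on $G^n=g^n$. The vectors
$$D_i=\big(q(x_i,Z_i)-q(x',Z_i)\big)_{x'\in\mathcal X}$$
are independent. Decoding is correct exactly when $\sum_iD_i(x_{\mu',i})>0$ for all $\mu'\ne\mu$.

Fix $i$ and the values of all the other vectors. This event then has the form $\{D_i(x')>\theta(x')\text{ for all }x'\}$, where
$$\theta(x')=\max\Big\{-\sum_{j\ne i}D_j(x_{\mu',j}):\ \mu'\ne\mu,\ x_{\mu',i}=x'\Big\}$$
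and $\max\emptyset=-\infty$. Its probability is at most $\min_{x'}\Pr\{D_i(x')>\theta(x')\}$.

Let $\xi_1,\dots,\xi_n$ be uniform on $(0,1)$, independent of each other and of everything else. The vector $(Q_{g_i,x_i,x'}(\xi_i))_{x'}$ has the same marginals as $D_i$. It attains the above minimum, since the events $\{Q_{g_i,x_i,x'}(\xi_i)>\theta(x')\}$ are nested. We may therefore replace $D_1,\dots,D_n$ by these vectors, one at a time, without decreasing the probability of success. Hence the error probability is at least the probability of
$$\mathcal F=\Big\{\exists\,\mu'\ne\mu:\ \sum_iQ_{G_i,x_{\mu,i},x_{\mu',i}}(\xi_i)\le0\Big\}.$$

*Step 2: Revealing the upper quantiles.* Let $\widetilde G_i=(G_i,X_i)$ if $\xi_i>1-\eta(G_i)$, and $\widetilde G_i=(G_i,?)$ otherwise. The channel from $X^n$ to $\widetilde G^n$ is a product of channels of capacity at most $\kappa$. By Fano's inequality, the maximum a posteriori estimate of the message from $\widetilde G^n$ has error probability
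$$P_{\rm MAP}\ge1-\frac{n\kappa+\ln2}{\ln M}.$$

Fix a value of $\widetilde G^n$ and two messages of positive posterior probability, with codewords $\boldsymbol x$ and $\boldsymbol x'$. Let $\mathcal I=\{i:x_i\ne x_i'\}$ and $\eta_i=\eta(g_i)$. For $i\in\mathcal I$ the input was not revealed, and $x_i,x_i'\in\mathcal X_{g_i}$. Given either message, the variables $\xi_i$, $i\in\mathcal I$, are independent and uniform on $(0,1-\eta_i)$. Under this law put
$$A_i=Q_{g_i,x_i,x_i'}(\xi_i),\quad A_i'=Q_{g_i,x_i',x_i}(\xi_i),\quad A=\sum_{i\in\mathcal I}A_i,\quad A'=\sum_{i\in\mathcal I}A_i'.$$
The conditional probabilities of $\mathcal F$ given the two messages are at least $\Pr\{A\le0\}$ and $\Pr\{A'\le0\}$, respectively.

Step 3 shows that one of these is at least a constant $\delta_0>0$, with $\delta_0=1/2$ in part (b). Thus, given $\widetilde G^n$, all messages of positive posterior probability except at most one have conditional probability of $\mathcal F$ at least $\delta_0$. It follows that $\Pr\{\mathcal F\}\ge\delta_0P_{\rm MAP}$, which proves both parts.

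*Step 3: Comparing two codewords.* For part (b), fix $i\in\mathcal I$ and $\theta$. Let $\pi$ and $\pi'$ be the probabilities of $\mathcal E(x_i,x_i',\theta)$ given $(x_i,g_i)$ and $(x_i',g_i)$, respectively. By (12),
$$\Pr\{A_i>\theta\}=\frac{(\pi-\eta_i)^+}{1-\eta_i}\le\min\Big\{1,\frac{\pi'}{1-\eta_i}\Big\}=\Pr\{-A_i'>\theta\}.$$
Stochastic order is preserved by independent sums, so $\Pr\{A>0\}\le\Pr\{A'<0\}$. Hence $\Pr\{A\le0\}+\Pr\{A'\le0\}\ge1$.

For part (a), (11) gives $\mathbb EA+\mathbb EA'\le0$. Assume without loss of generality that $\mathbb EA\le0$, and put $A_0=A-\mathbb EA$ and $\sigma^2=\mathbb EA_0^2$. The summands have laws in a fixed finite family of bounded distributions. So there is a constant $B\ge3$, independent of $n$, such that each centered summand has fourth moment at most $B$ times its squared variance. By independence, $\mathbb EA_0^4\le B\sigma^4$.

If $\sigma=0$, then $A\le0$ almost surely. Otherwise, the Hölder and Cauchy–Schwarz inequalities give
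$$\sigma/\sqrt B\le\mathbb E|A_0|=2\,\mathbb E(-A_0)^+\le2\sigma\sqrt{\Pr\{A_0<0\}}.$$
So we may take $\delta_0=1/(4B)$. ∎

### B. Proof of Theorem 3

Fix $P_X$ and a channel $P_{GZ|X}$ satisfying (13). Take $g$ and distinct $x,x'$ with $P_{XG}(x,g)>0$ and $P_{XG}(x',g)>0$. Let $U=*$ on a portion of each of these two events, both portions having the same probability $\delta>0$, and let $U=X$ otherwise. Then
$$\mathbb E[q(X,Z)-q(\widetilde X,Z)]=\frac\delta2\int_0^1\big[Q_{g,x,x'}(u)+Q_{g,x',x}(u)\big]\,du .$$
Thus (11) holds with $\eta=0$ for inputs in the support of $P_X$. Let $G$ reveal all other inputs through new symbols. This gives an admissible genie with $\eta=0$ and the same $I(X;G)$.

The expression in braces in (10) is the mutual information of a channel, so it is concave and continuous in $P_X$. Time-sharing between two admissible genies, with the choice included in $G$, preserves admissibility and averages this expression. Fan's minimax theorem [19] therefore allows us to exchange the maximum over $P_X$ with the infimum over admissible genies. This gives $\widehat C_q(V)\le\overline C_q(V)$.

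For the example, let $d=\lceil k^2\rceil$, and give each ordered pair of distinct inputs a color $\chi(x,x')\in[d]$. Call $S\subseteq\mathcal X$ *deficient* if each $x\in S$ has a color $j(x)$ with $\chi(x,x')\ne j(x)$ for all $x'\in S\setminus\{x\}$. Subsets of deficient sets are deficient.

Put $w=\lceil d\ln(Kd)\rceil$. Under a uniformly random coloring, the expected number of deficient sets of size $w+1$ is at most
$$(Kd)^{w+1}(1-1/d)^{(w+1)w}<1 .$$
Fix a coloring for which there are none.

Let $Z=(X,N)$, where $N$ is uniform on $[d]$ and independent of $X$, and let
$$q(x',(x,j))=-\mathbb 1\{x'\ne x,\ \chi(x,x')=j\}.$$
Given $X=x$, for every $x'\ne x$ the difference $q(x,Z)-q(x',Z)$ is Bernoulli with mean $1/d$. A constant $G$ with $\eta=1/d$ is therefore admissible, and its cost is $k/d\le1/k$.

Now let $P_X$ be uniform and let $P_{GZ|X}$ satisfy (13). By the first paragraph, (11) holds with $\eta=0$. The differences are nonnegative, so for distinct $x,x'\in\mathcal X_g$ they vanish almost surely given $(x,g)$. Taking $j(x)$ to be any value of $N$ that is possible given $(x,g)$ shows that $\mathcal X_g$ is deficient. Hence $|\mathcal X_g|\le w$, and
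$$I(X;G)\ge k-\ln w=k-3\ln k-o(1).\qquad∎$$

### C. Proof of Theorem 4

*The channel.* Let $t^*=\lfloor k-4\ln k\rfloor$ and $m_t=\lceil e^t\rceil$. Let $T\in\{0,\dots,t^*\}$ satisfy
$$\Pr\{T\ge t\}=\frac r{\max\{t,a\}},\qquad1\le t\le t^*.$$
Then $\Pr\{T>0\}\le r/a$ and $t\Pr\{T\ge t\}\le r$.

With $J$ as in Lemma 3, choose independent uniformly random functions $h_{t,j}:\mathcal X\to[m_t]$ for $1\le t\le t^*$ and $j\in[J]$. At each use, the channel draws $T$ and a uniform $N\in[J]$, independently of each other and of $X$. It outputs an erasure if $T=0$, and $(T,N,h_{T,N}(X))$ otherwise.

Since $K/k\le L/\ln L$, the number of outputs is at most
$$1+3Je^{t^*}\le1+\frac{30K\ln L}{k^2}\le1+\frac{30L}{k}\le L .$$
We may therefore regard them as elements of $\mathcal Y$.

*Its capacity.* Let $X$ be uniform. The collision probability of $h_{t,j}(X)$ has mean at most $1/K+1/m_t\le2/m_t$. Entropy is at least minus the logarithm of the collision probability. By Jensen's inequality, the nonnegative variable $\ln m_t-H(h_{t,j}(X))$ therefore has mean at most $\ln2$. Averaging over $t$ and $j$ and applying Markov's inequality, we obtain
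$$I(X;Y)\ge\mathbb ET-2\Pr\{T>0\}$$
with probability greater than $1/2$.

The conclusion of Lemma 3 fails at some level $t$ with probability at most $k/L<1/2$. Fix hash functions for which it holds at every level and the last display also holds. We have
$$\mathbb ET\ge\int_1^{t^*+1}\frac{r\,dt}{\max\{t,a\}}\ge r\Big(1+\ln\frac ka\Big)-\frac ra(1+4\ln k).$$
Since $3+4\ln k\le5\lambda$, the lower bound on $C(W)$ follows.

*The converse.* Let $f$ be any pre-processing function. Lemma 3, applied to the restriction of $f$ to level $t$, gives a set $S_t$ with $|S_t|\le12k^2e^t\ln L$. Put $S_0=\emptyset$.

Let $G=(T,X)$ if $X\in S_T$, and $G=(T,\star)$ otherwise. Let $\eta=1/k$ when $T>0$, and $\eta=0$ when $T=0$. This genie is strongly admissible for the channel from $X$ to $Z$:

- For $g=(t,x)$, the set $\mathcal X_g$ is a singleton.
- For $g=(0,\star)$, the law of $Z$ does not depend on the input.
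- For $g=(t,\star)$ with $t\ge1$, condition (12) is the conclusion of Lemma 3.

It remains to bound the cost. For any $P_X$, the second term in (10) is at most $\Pr\{T>0\}$. For $x\in\bigcup_tS_t$, let $\tau(x)=\min\{t:x\in S_t\}$, and define the weights
$$\nu(\star)=\frac12,\qquad\nu(x)=\frac1{2k|S_{\tau(x)}|}.$$
They sum to at most one, because $t^*\le k$. Also,
$$-\ln\nu(x)\le\tau(x)+\ln(24k^3\ln L)\le\tau(x)+\ln24+4\lambda .$$
Since $T$ is independent of $X$, we have $I(X;G)\le\sum_{t\ge1}\Pr\{T=t\}H(G|T=t)$. Bounding each entropy by the cross-entropy with $\nu$ gives
$$I(X;G)\le(\ln24+4\lambda)\Pr\{T>0\}+\sum_{x\in\bigcup_tS_t}P_X(x)\,\tau(x)\Pr\{x\in S_T\}.$$
The event $x\in S_T$ implies $T\ge\tau(x)$, so the sum is at most $r$. As $1+\ln24\le\ln70\le\lambda$, the cost is at most $r+5\lambda r/a$.

This bound holds for every $f$. Theorem 2(b) now gives the upper bound on $C_q^{tv}(W)$. ∎

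### D. Proof of Theorem 1 and Corollary 1

All $o(\cdot)$ terms below are uniform in $c$, $q$ and $W$. For $0<\alpha<1$, put $\gamma(\alpha)=\alpha(1-\ln\alpha)<1$. Directly from (3),
$$\Phi(\alpha r)\le\gamma(\alpha)\Phi(r). \tag{14}$$
The same inequality holds for
$$\Phi_0(r)=r\Big(1+\ln\frac kr\Big)=\int_0^k\min\{1,r/t\}\,dt .$$
Moreover, if $\Phi(r)\ge1$, and either $r\ge\lambda$ or $\lambda\le(\ln k)^2$, then
$$\Phi_0(r)=(1+o(1))\Phi(r). \tag{15}$$
Indeed, the two functions agree for $r\ge\lambda$. Otherwise $1/(1+\ln k)\le r<\lambda\le(\ln k)^2$. Their difference is then $r\ln(\lambda/r)=O(r\ln\ln k)$, while $\Phi(r)=(1+o(1))r\ln k$.

*Part (a).* If $\lambda\le(\ln k)^2$, let $q^*$ be the Hamming metric. Otherwise let $\ell=\lfloor\ln L/(3k)\rfloor$, and let the columns of $q^*$ include all of $\mathcal V_\ell$. This is possible since $K^{3\ell}\le L$, and for large $K$ we have $e^\lambda/(6k)\le\ell\le K$.

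Let $c=C(W)\ge1$ and $r=r(c)\le c$. Suppose that $R=R^{pre}_{LM,q^*}(W)<(1-\epsilon)r$, and put $\beta=1-\epsilon/2$. By (7), there is a constant $t_1=t_1(\epsilon)\ge1$ such that
$$p(t)\le\beta r/t\qquad\text{for }t_1\le t\le k .$$
By (6), $\int_k^\infty p(t)\,dt=o(c)$.

*Case 1: $r\ge\lambda$ or $\lambda\le(\ln k)^2$.* By (8), (14) and (15),
$$c\le(1+t_1)\sqrt{2r}+\Phi_0(\beta r)+o(c)\le(1+t_1)\sqrt{2r}+\gamma(\beta)c+o(c).$$
If $c\ge\sqrt k$, then $\sqrt r\le\sqrt c=o(c)$. If $c<\sqrt k$, then $\max\{r,\lambda\}=o(k)$, so $r=o(c)$, and again $\sqrt r=o(c)$ because $c\ge1$. Hence $c\le(\gamma(\beta)+o(1))c$, a contradiction for large $K$.

*Case 2: $r<\lambda$ and $\lambda>(\ln k)^2$.* Here $c=r(1+\ln(k/\lambda))$, so $R\le r=o(c)$. Split the integral in (9) at $\lambda/2$ and at $k$. This gives
$$c\le\frac{e^{\lambda/2}}\ell+\beta r\ln\frac{2k}\lambda+o(c)\le6ke^{-\lambda/2}+\beta c+o(c)=(\beta+o(1))c,$$
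again a contradiction.

*Part (b).* Put $r'=(1+\epsilon/2)\,r(c)$. If $r'\ge k$, a noiseless channel suffices. Otherwise let $\omega=\ln(k/\lambda)\to\infty$, and apply Theorem 4 with $r'$ and $a=\max\{r',\omega\lambda\}\le k$. For large $K$,
$$C_q^{tv}(W)\le r'(1+5/\omega)\le(1+\epsilon)\,r(c).$$
If $a=r'$, then $r'(1+\ln(k/a))=\Phi(r')$. If $a=\omega\lambda$, then $r'(1+\ln(k/a))=r'(1+\omega-\ln\omega)$, whereas $\Phi(r')\le r'(1+\omega)$. In both cases, by (14), for large $K$,
$$C(W)\ge(1-o(1))\Phi(r')\ge\frac{(1-o(1))\,c}{\gamma\big(1/(1+\epsilon/2)\big)}\ge c .$$

*The corollary.* We have $\Phi(r)-r\le r\ln(k/r)\le k/e$, with equality at $r=k/e$ for large $K$. Channels with $C(W)<1$ have a gap less than one. Theorem 1 and (1) therefore give (4).

Similarly, $r/\Phi(r)\ge1/(1+\ln(k/\lambda))$, with equality at $r=r(1)\le\lambda$. This gives (5).

If $\liminf\lambda/k=0$, then (5) applies along a subsequence, and the guaranteed fraction tends to zero there. Conversely, suppose that $L\ge\exp(K^\delta)$ with $0<\delta\le1$. For large $K$, the columns of $q$ can include $\mathcal V_\ell$ with $\ell=\lceil K^{\delta/2}\rceil$, and (7) gives $p(t)\le2R/t$ on $[\delta k/4,k]$. Then (6) and (9) yield
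$$C(W)\le\big(1+2\ln(4/\delta)+o(1)\big)R+o(1).$$
So $R/C(W)$ is bounded away from zero when $C(W)\ge1$. ∎

## References

[1] J. Solel and A. Somekh-Baruch, "Pre-decoder processing functions for a DMC with mismatched decoding," arXiv:2406.17476, 2024.

[2] J. Y. N. Hui, *Fundamental Issues of Multiple Accessing*, Ph.D. thesis, MIT, 1983.

[3] I. Csiszár and J. Körner, "Graph decomposition: A new key to coding theorems," *IEEE Trans. Inf. Theory*, vol. 27, no. 1, 1981.

[4] I. Csiszár and P. Narayan, "Channel capacity for a given decoding metric," *IEEE Trans. Inf. Theory*, vol. 41, no. 1, 1995.

[5] J. Scarlett, A. Guillén i Fàbregas, A. Somekh-Baruch, and A. Martinez, "Information-theoretic foundations of mismatched decoding," *Found. Trends Commun. Inf. Theory*, 2020; arXiv:2003.11694.

[6] J. Scarlett, A. Martinez, and A. Guillén i Fàbregas, "Multiuser random coding techniques for mismatched decoding," *IEEE Trans. Inf. Theory*, vol. 62, no. 7, 2016.

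[7] E. Asadi Kangarshahi and A. Guillén i Fàbregas, "A single-letter upper bound to the mismatch capacity," arXiv:2004.01785, 2020.

[8] A. Somekh-Baruch, "A single-letter upper bound on the mismatch capacity via multicast transmission," arXiv:2007.14322, 2020.

[9] A. Somekh-Baruch, "Upper bounds on the mismatched reliability function and capacity using a genie receiver," arXiv:2203.08524, 2022.

[10] J. Scarlett, "Diagnosing the refuted mismatched decoding converse for binary-input channels," arXiv:2609.28109, 2026, Sec. 1.2.

[11] A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy, "Information-distilling quantizers," arXiv:1812.03031, 2018.

[12] A. Kartowsky and I. Tal, "Greedy-merge degrading has optimal power-law," *IEEE Trans. Inf. Theory*, vol. 65, no. 2, 2019.

[13] E. Abbe and L. Zheng, "Linear universal decoding for compound channels: A local to global geometric approach," arXiv:0809.5217, 2008.

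[14] C. E. Shannon, "Certain results in coding theory for noisy channels," *Information and Control*, vol. 1, 1957.

[15] J. Hou and G. Kramer, "Informational divergence approximations to product distributions," in *Proc. Canadian Workshop on Information Theory*, 2013.

[16] A. Müller and D. Stoyan, *Comparison Methods for Stochastic Models and Risks*. Wiley, 2002.

[17] K. M. R. Audenaert, "Quantum skew divergence," *J. Math. Phys.*, vol. 55, 2014.

[18] S. Hart and N. Nisan, "Approximate revenue maximization with multiple items," *J. Economic Theory*, vol. 172, 2017.

[19] K. Fan, "Minimax theorems," *Proc. Nat. Acad. Sci. USA*, vol. 39, 1953.
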